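# How many neighbor variables does image segmentation need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Segmentation of an image into $\kappa$ classes has an integer programming model with $\kappa$ extra variables for each pair of neighboring pixels, and a weaker model with only one. We determine how many extra variables are needed for a given strength of the LP relaxation. Strength is measured by the distortion, the factor by which the smoothing weights must be raised before the LP value dominates the integer optimum. Let the image graph have $m$ edges and no isolated nodes, and allow edge-dependent weights. Then the best linear model with $R\ge m$ extra variables and $N\ge 6m\kappa$ inequalities has distortion

$$\Theta\Big(\max\Big\{1,\sqrt{\frac{m\kappa}{R\log (N/m\kappa)}}\Big\}\Big).$$

The same formula gives the best integrality gap when $N\ge m\kappa^{1+\varepsilon}$ for a fixed $\varepsilon>0$, and gives it within a factor $O(\sqrt{\log\kappa})$ otherwise. With a single smoothing parameter, the distortion formula holds with $m$ replaced by the number $n$ of pixels, provided that $R\ge1$ and $N/n\kappa$ exceeds an absolute constant. The lower bounds apply to arbitrary extended formulations, including those where edges share variables and constraints.

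**Keywords:** Integer programming, image segmentation, extended formulations, integrality gap.

## 1 Introduction

In Bayesian image segmentation each pixel receives one of $\kappa$ classes, and a penalty is paid when two neighbors receive different classes. The resulting optimization problem is also known as the Potts problem, or uniform metric labeling. Its linear programming relaxations are very large. Most of their variables do not describe the classes of the pixels, but only serve to linearize the penalty.

Dahl, Storvik and Fadnes [9] proposed two models. The first, (ILP1), has $\kappa$ such *neighbor variables* per edge of the image graph. Its relaxation is within a factor 2 of the optimum, by a later result of Kleinberg and Tardos [14]. The second, (ILP2), was designed to save variables. It has one neighbor variable per edge and the same number of constraints, but its relaxation may be off by a factor of order $\kappa$. The lost strength can be restored without new variables by adding the exponentially many set difference inequalities of [8, 9].

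This leaves the question of what lies between these models. Can a model with few variables and few inequalities be strong? We answer this, up to absolute constants, for every image graph without isolated nodes, using the distortion as the measure of strength. For edge-dependent weights, a graph with $m$ edges and large $\kappa$, three consequences are:

- A model of the size of (ILP2) can have distortion $O(\sqrt\kappa)$, and no smaller order is possible.
- With a number of inequalities per edge that is polynomial in $\kappa$, the bound of (ILP1) can be had with $O(m\kappa/\log\kappa)$ neighbor variables. No model with a bounded integrality gap does better than this order.
- Every model with finite distortion has at least $m(\kappa-1)$ inequalities.

Most lower bounds for extended formulations count inequalities and leave the number of variables free, both in the exact case [21] and in the approximate case [5, 7, 10, 16]. They cannot settle our question, since (ILP1) already has few inequalities. At the other extreme, Kaibel and Weltge [13] bound the size of integer programs without additional variables. Van Vyve and Wolsey [20] construct formulations that trade size against strength. For one edge with one neighbor variable, our question is essentially that of approximating the $\ell_1$-norm by a maximum of few linear forms. Its answer follows from classical work on discrepancy and volume [2, 6, 11, 19] and on random polytopes [15]. For exact formulations one may also count faces, as in Goemans [12].

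We know of no earlier bound for approximate models of this problem with an intermediate number of variables. The main difficulty is that a model may use the same variables for many edges. We show that this saves at most a constant factor in distortion, even in dense graphs. In one example a polytope of dimension $O(n^2)$ needs $\Omega(n^3/\log n)$ variables in every formulation of polynomial size, while face counting cannot certify more than $O(n^2)$.

The proofs borrow several ideas. The Gaussian argument in Lemma 4.2 is due to Gluskin [11]. Slack functions were studied through Fourier analysis and signed densities in [7], and through hypercontractivity in [10]. Lemma 4.1 is a form of the familiar estimate of a rank by a trace, see [1]. The new step is to show that each edge uses up a definite part of the dimension of the model, and that these parts add up.

Section 2 defines models and their strength. In section 3 we construct models with few variables, and in section 4 we prove the lower bounds. Section 5 treats two special cases: a single smoothing parameter, and exact formulations of the set difference relaxation.

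## 2 Linear models for the segmentation problem

The *image graph* $G=(V,E)$ is a simple graph with $n$ nodes, $m\ge1$ edges and no isolated nodes, so $n\le 2m$. The set of classes is $K=\{1,\dots,\kappa\}$, where $\kappa\ge2$. For costs $\mathbf a\in\mathbb R^{V\times K}$ and smoothing weights $\boldsymbol\beta\in\mathbb R_+^E$, the segmentation problem is

$$\mathrm{opt}(\mathbf a,\boldsymbol\beta)=\min_{\mathbf c\in K^V}\ \sum_{v\in V}a_{v,c_v}+\sum_{e=[u,v]\in E}\beta_e\, I(c_u\ne c_v). \tag{1}$$

Here $I$ is the indicator function. This is the problem of [9] in minimization form, with the edge-dependent weights mentioned there. The case where all $\beta_e$ are equal is treated in subsection 5.1.

We use *class variables* $x_{v,k}$, and write $\mathbf x_v=(x_{v,k})_{k\in K}$ and $\mathbf x_v(T)=\sum_{k\in T}x_{v,k}$. A *model* consists of

- a polyhedron $Q$ in the variables $(\mathbf x,\mathbf y)\in\mathbb R^{V\times K}\times\mathbb R^R$, defined by $N$ linear inequalities and any number of linear equations;
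- an affine function $z_e(\mathbf x,\mathbf y)$ for each edge $e$.

We require that for every $\mathbf c\in K^V$ there is a point $\mathbf q^{\mathbf c}\in Q$ at which $x_{v,k}=I(c_v=k)$ and $z_{[u,v]}=I(c_u\neq c_v)$ for all nodes, classes and edges. The $R$ components of $\mathbf y$ are called *neighbor variables*, although they need not belong to particular edges. A model may depend on $G$ and $\kappa$ in any way, but not on $\mathbf a$ or $\boldsymbol\beta$. It gives the lower bound

$$\mathrm{lp}_Q(\mathbf a,\boldsymbol\beta)=\inf_{Q}\ \sum_{v,k}a_{v,k}x_{v,k}+\sum_e\beta_ez_e\ \le\ \mathrm{opt}(\mathbf a,\boldsymbol\beta).$$

The *integrality gap* of the model is the least $\gamma\ge1$ such that $\gamma\,\mathrm{lp}_Q(\mathbf a,\boldsymbol\beta)\ge\mathrm{opt}(\mathbf a,\boldsymbol\beta)$ for all $\mathbf a\ge\mathbf 0$ and $\boldsymbol\beta\ge\mathbf 0$. In image analysis the costs are negative log-likelihoods, and they are only determined up to a constant for each pixel. A measure that needs no normalization of the costs is the *distortion*. It is the least $\alpha\ge1$ such that

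$$\mathrm{lp}_Q(\mathbf a,\alpha\boldsymbol\beta)\ge \mathrm{opt}(\mathbf a,\boldsymbol\beta)\quad\text{for all }\mathbf a\text{ and all }\boldsymbol\beta\ge\mathbf 0. \tag{2}$$

Either number may be infinite. The gap is at most the distortion, since for $\mathbf a\ge\mathbf 0$ we have

$$\alpha\,\mathrm{lp}_Q(\mathbf a,\boldsymbol\beta)=\mathrm{lp}_Q(\alpha\mathbf a,\alpha\boldsymbol\beta)\ge\mathrm{opt}(\alpha\mathbf a,\boldsymbol\beta)\ge\mathrm{opt}(\mathbf a,\boldsymbol\beta).$$

Our upper bounds rest on the following rounding theorem.

**Theorem 2.1** (Kleinberg and Tardos [14]) *If each $\mathbf x_v$ is a probability vector, then there is a random $\mathbf c\in K^V$ with $\Pr(c_v=k)=x_{v,k}$ and $\Pr(c_u\ne c_v)\le\|\mathbf x_u-\mathbf x_v\|_1$ for all $u,v,k$.*

Taking expectations in (1), we see that a model has distortion at most $\alpha$ whenever its constraints imply

$$\mathbf x\ge\mathbf 0,\qquad \mathbf x_v(K)=1,\qquad \alpha z_{[u,v]}\ge\|\mathbf x_u-\mathbf x_v\|_1\qquad(v\in V,\ [u,v]\in E). \tag{3}$$

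Both models of [9] contain the first two conditions in (3). In (ILP1) one has $0\le y_{e,k}\le x_{u,k},x_{v,k}$ and $z_e=1-\sum_ky_{e,k}$ for $e=[u,v]$. Thus $R=m\kappa$ and $2z_e\ge\|\mathbf x_u-\mathbf x_v\|_1$, and the distortion is at most 2.

In (ILP2) one has $R=m$ and $\|\mathbf x_u-\mathbf x_v\|_\infty\le z_e\le1$, so the distortion is at most $\kappa$. Its gap is at least $\lfloor\kappa/2\rfloor$. To see this, give weight 1 to one edge and weight 0 to the others. Restrict its endnodes, by large costs, to two disjoint sets of $\lfloor\kappa/2\rfloor$ classes. The integer optimum is 1, while the uniform distributions on these sets allow $z_e=1/\lfloor\kappa/2\rfloor$.

Finally, the *set difference inequalities* are $\mathbf x_u(T)-\mathbf x_v(T)\le z_e$ for $T\subseteq K$. Together they say that $2z_e\ge\|\mathbf x_u-\mathbf x_v\|_1$.

Throughout, $\log$ has base 2 and $N/m\kappa$ means $N/(m\kappa)$. The constants in $O$, $\Omega$ and $\Theta$ are absolute unless otherwise stated.

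## 3 Models with few neighbor variables

The idea is to divide the classes into blocks, to use one neighbor variable per edge and block, and to approximate the $\ell_1$-norm on each block by a few sign vectors. The approximation we need is known, and stronger statements are found in [15]. We include a short proof.

**Lemma 3.1** *For every integer $b\ge1$ and real $\theta\ge4$ there is a set $\mathcal S\subseteq\{-1,1\}^b$ with $|\mathcal S|\le\theta b$ such that*

$$\max_{\boldsymbol\eta\in\mathcal S}\boldsymbol\eta^T\boldsymbol\xi\ \ge\ \Omega\big(\min\{1,\sqrt{(\log\theta)/b}\}\big)\,\|\boldsymbol\xi\|_1\quad\text{for all }\boldsymbol\xi\in\mathbb R^b.$$

**Proof.** Take $b$ columns of a Hadamard matrix whose order is a power of two in $[b,2b)$. Let $\mathcal S$ consist of the rows and their negatives, so $|\mathcal S|<4b$. The columns are orthogonal, so the mean of $(\boldsymbol\eta^T\boldsymbol\xi)^2$ over the rows is $\|\boldsymbol\xi\|_2^2$. Hence the maximum is at least $\|\boldsymbol\xi\|_2\ge\|\boldsymbol\xi\|_1/\sqrt b$. This proves the lemma when $\theta$ is below any fixed constant.

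For large $\theta$, let $\ell=\min\{b,\lfloor\frac12\log\theta\rfloor\}$ and divide the coordinates into $\ell$ parts of size at most $2b/\ell$. Fix $\boldsymbol\xi\ne\mathbf 0$, with parts $\boldsymbol\xi_1,\dots,\boldsymbol\xi_\ell$. For a uniformly random sign vector $\boldsymbol\eta$ put

$$Z=\sum_l|\boldsymbol\eta_l^T\boldsymbol\xi_l|,\qquad S=\sum_l\|\boldsymbol\xi_l\|_2\ge\sqrt{\ell/2b}\,\|\boldsymbol\xi\|_1.$$

The inequalities of Khintchine and Minkowski give $\mathbb EZ\ge S/\sqrt3$ and $\mathbb EZ^2\le S^2$. By the Paley–Zygmund inequality, $Z\ge S/\sqrt{12}$ with probability at least $1/12$. Changing the sign of a whole part of $\boldsymbol\eta$ does not change $Z$. It follows that the halfspace $\{\boldsymbol\eta:\boldsymbol\eta^T\boldsymbol\xi\ge S/\sqrt{12}\}$ has probability at least $2^{-\ell}/12$.

The $\varepsilon$-net theorem [4] says that, for a distribution on $\mathbb R^b$ and $\varepsilon\le1/2$, some $O((b/\varepsilon)\log(1/\varepsilon))$ points of the support meet every halfspace of probability at least $\varepsilon$. We obtain a suitable $\mathcal S$ with $O(b\ell2^\ell)$ elements. This is at most $\theta b$ when $\theta$ is large. □

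Let $\mathcal B$ be a partition of $K$ into blocks, and let $\mathcal S_B\subseteq\{-1,1\}^B$ for $B\in\mathcal B$. The *block model* is

$$\begin{array}{lll}
\text{(i)}& y_{e,B}\ge\sum_{k\in B}\eta_k(x_{u,k}-x_{v,k}) &\text{for } e=[u,v]\in E,\ B\in\mathcal B,\ \boldsymbol\eta\in\mathcal S_B;\\
\text{(ii)}& \mathbf x_v(K)=1&\text{for } v\in V;\\
\text{(iii)}& x_{v,k}\ge0&\text{for } v\in V,\ k\in K,
\end{array} \tag{4}$$

with $z_e=\frac12\sum_By_{e,B}$. The points $\mathbf q^{\mathbf c}$ are obtained by setting $y_{e,B}=\sum_{k\in B}|x_{u,k}-x_{v,k}|$.

**Theorem 3.2** *Let $R\ge m$ and $N\ge6m\kappa$. There is a block model with at most $R$ neighbor variables and at most $N$ inequalities whose distortion is*

$$O\Big(\max\Big\{1,\sqrt{\frac{m\kappa}{R\log(N/m\kappa)}}\Big\}\Big).$$

*If $\mathbf x$ is required to be integral, it is an exact formulation of (1).*

**Proof.** Use $r=\min\{\kappa,\lfloor R/m\rfloor\}$ blocks, each of size at most $2\kappa/r$. Choose $\mathcal S_B$ by Lemma 3.1 with $\theta=N/m\kappa-2\ge4$. The number of inequalities is at most $\theta m\kappa+n\kappa\le N$. Adding over the blocks gives

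$$z_e\ge\Omega\big(\min\{1,\sqrt{r(\log\theta)/\kappa}\}\big)\,\|\mathbf x_u-\mathbf x_v\|_1.$$

Either $r=\kappa$ or $r\ge R/2m$, so the bound follows from (3).

If $\mathbf x$ is integral, the restriction $\boldsymbol\xi$ of $\mathbf x_u-\mathbf x_v$ to a block is zero, a signed unit vector, or a difference of two unit vectors. In the last two cases $\max_{\boldsymbol\eta}\boldsymbol\eta^T\boldsymbol\xi$ is positive by Lemma 3.1, and its only possible positive value is $\|\boldsymbol\xi\|_1$. Hence the least feasible value of $z_e$ is $I(c_u\ne c_v)$. □

**Remark.** With a single block, the constraints (4)(i) are set difference inequalities. Suppose that $\kappa$ is a power of two. Use the $2(\kappa-1)$ sets on which a nonconstant row of the Sylvester–Hadamard matrix has a given sign. This model is no larger than (ILP2), and the first part of the proof of Lemma 3.1 shows that its distortion is at most $2\sqrt\kappa$. Its constraints are, however, denser than those of (ILP2).

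## 4 Lower bounds

We now show that no model is substantially better than the block model. We restrict the slacks of its inequalities to a special family of segmentations and bound the dimension of the space they span.

### 4.1 Slack functions

For a positive integer $h$, let $\mathcal X=\{1,\dots,h\}\times\{-1,1\}^V$, with elements $(j,\boldsymbol\sigma)$. For real functions on $\mathcal X$ put

$$\langle f,g\rangle=\sum_{j=1}^h\mathbb E_{\boldsymbol\sigma}\,f(j,\boldsymbol\sigma)g(j,\boldsymbol\sigma),$$

where $\boldsymbol\sigma$ is uniform, and let $\|f\|$ be the associated norm. The functions

$$\chi_{l,A}(j,\boldsymbol\sigma)=I(j=l)\prod_{v\in A}\sigma_v\qquad(1\le l\le h,\ A\subseteq V)$$

form an orthonormal basis. Let $\hat f(A)\in\mathbb R^h$ be the vector with components $\hat f(A)_l=\langle f,\chi_{l,A}\rangle$. We identify an edge with its set of two endnodes. If $f\ge0$, then $|\hat f(A)_l|\le\hat f(\emptyset)_l$. The *nonlinear part* of $f$ is its orthogonal projection onto the span of the $\chi_{l,A}$ with $|A|\ge2$.

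Consider nonnegative, nonzero functions $s_1,\dots,s_p$ on $\mathcal X$, and put $\mu_i=\langle s_i,1\rangle>0$. Let $W$ be the span of their nonlinear parts, and let $\Pi$ be the orthogonal projection onto $W$. Define

$$\rho=\dim W,\qquad \rho_A=\sum_{l=1}^h\|\Pi\chi_{l,A}\|^2 .$$

Since the trace of $\Pi$ is its rank,

$$\sum_{|A|\ge2}\rho_A=\rho. \tag{5}$$

One may think of $\rho_A$ as the share of the dimension that is spent on the set $A$.

A model gives such functions as follows. Take $h=\lfloor\kappa/2\rfloor\ge\kappa/3$, and put $k(j,1)=2j$ and $k(j,-1)=2j-1$. To $(j,\boldsymbol\sigma)$ we associate the segmentation $c_v=k(j,\sigma_v)$ and a fixed choice of the point $\mathbf q^{\mathbf c}$. Every affine function of $(\mathbf x,\mathbf y)$ then becomes a function on $\mathcal X$. The *slack functions* $s_1,\dots,s_p$ are the slacks of the $N$ inequalities together with the constant 1, where functions that vanish identically on $\mathcal X$ are discarded. Thus $p\le N+1$. They have two basic properties.

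(a) An affine function that is nonnegative on $Q$ is, on $\mathcal X$, a nonnegative combination of the $s_i$. This is Farkas' lemma, used as in [21].

(b) $\rho\le R$. Indeed, $x_{v,k}$ depends only on $j$ and $\sigma_v$, so its nonlinear part is zero. Hence $W$ lies in the span of the nonlinear parts of the $R$ neighbor variables.

For $\boldsymbol\eta\in\{-1,1\}^h$ let $T_{\boldsymbol\eta}=\{k(j,\eta_j):1\le j\le h\}$. On $\mathcal X$ we have

$$z_{[u,v]}=\tfrac12(1-\sigma_u\sigma_v),\qquad \mathbf x_v(T_{\boldsymbol\eta})=\tfrac12(1+\eta_j\sigma_v). \tag{6}$$

The next two lemmas do not refer to a model. The first bounds $\rho_A$ from below.

**Lemma 4.1** *Assume that $\lambda_i\ge0$ and $\sum_i\lambda_is_i\le M$ on $\mathcal X$. Then, for every $A$ with $|A|\ge2$,*

$$\sum_i\lambda_i\frac{\|\hat s_i(A)\|_2^2}{\mu_i}\le M\rho_A .$$

**Proof.** Denote the left side by $D$, and define

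$$f_l=\sum_i\lambda_i\frac{\hat s_i(A)_l}{\mu_i}\,s_i\qquad(1\le l\le h).$$

Then $\sum_l\langle f_l,\chi_{l,A}\rangle=D$. The Cauchy–Schwarz inequality gives, at each point of $\mathcal X$,

$$f_l^2\le M\sum_i\lambda_i\big(\hat s_i(A)_l/\mu_i\big)^2s_i .$$

Integrating and adding over $l$, we get $\sum_l\|f_l\|^2\le MD$. The nonlinear part $f_l'$ of $f_l$ lies in $W$, so

$$\langle f_l,\chi_{l,A}\rangle=\langle f_l',\Pi\chi_{l,A}\rangle\le\|f_l\|\,\|\Pi\chi_{l,A}\|.$$

Another application of Cauchy–Schwarz gives $D\le\sqrt{MD}\sqrt{\rho_A}$. □

The second lemma, in the spirit of [11], is used to choose a difficult objective function.

**Lemma 4.2** *Let $\mathbf b_i\in\mathbb R^h$ and $t_i\ge2$ be finitely many vectors and numbers with $\sum_i\exp(-t_i^2/2)\le h$. Then there is a $\boldsymbol\tau\in\mathbb R^h$ with $\|\boldsymbol\tau\|_1\ge h/10$ and $|\boldsymbol\tau^T\mathbf b_i|\le t_i\|\mathbf b_i\|_2$ for all $i$.*

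**Proof.** Let $\boldsymbol\tau$ be a standard Gaussian vector. The $i$th condition fails with probability at most $\frac12\exp(-t_i^2/2)$. By Šidák's inequality [18], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Since $1-x/2\ge\exp(-x)$ on $[0,1]$, all the conditions hold with probability at least $\exp(-h)$.

The set $\{\|\boldsymbol\tau\|_1<h/10\}$ has volume $(h/5)^h/h!$, and $h!\ge h^h\exp(-h)$. Its probability is therefore at most $\big(\exp(1)/(5\sqrt{2\pi})\big)^h$, which is less than $\exp(-h)$. □

### 4.2 The distortion

For each $i$, let $E_i$ be the set of edges $[u,v]$ such that $s_i$ vanishes whenever $\sigma_u=\sigma_v$. Put $m_i=|E_i|$. Informally, the $i$th inequality is shared by $m_i$ edges. In the following proof, sharing costs us a factor of order $1+\log m_i$ in one estimate, but gains a factor of order $m_i$ in another.

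**Proposition 4.3** *Let $s_1,\dots,s_p$ be nonnegative, nonzero functions on $\mathcal X$, and let $\alpha\ge1$. Assume that for every edge $e=[u,v]$ and every $\boldsymbol\eta\in\{-1,1\}^h$ the function*

$$F_{e,\boldsymbol\eta}=\alpha(1-\sigma_u\sigma_v)-\eta_j(\sigma_u-\sigma_v)$$

*is a nonnegative combination of the $s_i$. Then*

$$\rho\ge\frac{mh}{28800\,\alpha^2\ln\nu},\qquad\text{where }\nu=8+\frac{2p}{mh}.$$

**Proof.** For each $i$ with $m_i\ge1$, put $w_i=\|\hat s_i(\emptyset)\|_2$ and $t_i=\sqrt{2\ln(\nu m_i)}$. Then $t_i\ge2$, and $t_i^2\le2m_i\ln\nu$ because $\ln m_i\le m_i-1$. Moreover,

$$\sum_{e\in E}\ \sum_{i:\,e\in E_i}\exp(-t_i^2/2)\le\frac p\nu\le\frac{mh}2 .$$

Call an edge *good* if its inner sum is at most $h$. At least $m/2$ edges are good.

Fix a good edge $e=[u,v]$. Apply Lemma 4.2 to the vectors $\hat s_i(\{u\})$ with $e\in E_i$, which have norm at most $w_i$. Let $\boldsymbol\tau$ be the resulting vector, and choose $\boldsymbol\eta$ with $\eta_j\tau_j=|\tau_j|$. Write

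$$F=F_{e,\boldsymbol\eta}=\sum_i\lambda_is_i,\qquad\lambda_i\ge0.$$

Since $F$ vanishes when $\sigma_u=\sigma_v$, only indices with $e\in E_i$ occur. We have $\hat F(\{u\})=-\boldsymbol\eta$ and $\langle F,1\rangle=\alpha h$. Therefore

$$\frac h{10}\le-\boldsymbol\tau^T\hat F(\{u\})\le\sum_i\lambda_it_iw_i,\qquad\sum_i\lambda_i\mu_i=\alpha h.$$

By Cauchy–Schwarz, $h^2/100\le\alpha h\sum_i\lambda_it_i^2w_i^2/\mu_i$. The upper bound on $t_i^2$ now gives

$$\sum_i\lambda_im_i\frac{w_i^2}{\mu_i}\ge\frac h{200\,\alpha\ln\nu}. \tag{7}$$

Let $\mathcal A_e$ be the family of node sets of size 2 or 4 that contain $e$. We claim that if $e\in E_i$, then at least $m_i/3$ sets $A\in\mathcal A_e$ satisfy $\|\hat s_i(A)\|_2=w_i$.

Call two distinct nodes $u',v'$ *linked* if they lie in the same component of $(V,E_i)$. Then $\sigma_{u'}\sigma_{v'}$ is constant on the support of $s_i$. Hence $\hat s_i(A)=\pm\hat s_i(\emptyset)$ for $A=e$, and also for every union $A$ of $e$ and a linked pair disjoint from $e$. Let the component containing $e$ have $b$ nodes, and let there be $g$ linked pairs in the other components. We have found $1+\binom{b-2}2+g$ sets, whereas $m_i\le\binom b2+g$. The claim follows, since for every integer $b\ge2$

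$$3\Big(1+\binom{b-2}2\Big)-\binom b2=(b-3)(b-4)\ge0.$$

As $F\le4\alpha$, we may apply Lemma 4.1 with $M=4\alpha$ to each $A\in\mathcal A_e$. Adding these inequalities and using the claim and (7), we get

$$4\alpha\sum_{A\in\mathcal A_e}\rho_A\ge\frac h{600\,\alpha\ln\nu}.$$

Finally we add over the good edges. A set belongs to at most six of the families $\mathcal A_e$, so (5) gives $24\alpha\rho\ge mh/(1200\,\alpha\ln\nu)$. □

This leads to the main result.

**Theorem 4.4** *A model with $R$ neighbor variables, $N$ inequalities and finite distortion $\alpha$ satisfies*

$$R=\Omega\Big(\frac{m\kappa}{\alpha^2\log(2+N/m\kappa)}\Big).$$

*Consequently, for $R\ge m$ and $N\ge6m\kappa$, the least distortion of a model with at most $R$ neighbor variables and at most $N$ inequalities is*

$$\Theta\Big(\max\Big\{1,\sqrt{\frac{m\kappa}{R\log(N/m\kappa)}}\Big\}\Big). \tag{8}$$

**Proof.** Let $e=[u,v]$ and $T\subseteq K$. Every segmentation satisfies $I(c_u\ne c_v)-I(c_u\in T)+I(c_v\in T)\ge0$. By (2), it follows that

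$$\alpha z_e-\mathbf x_u(T)+\mathbf x_v(T)\ge0\quad\text{on }Q. \tag{9}$$

For $T=T_{\boldsymbol\eta}$, the left side equals $\frac12F_{e,\boldsymbol\eta}$ on $\mathcal X$, by (6). Property (a) shows that Proposition 4.3 applies to the slack functions. The first statement follows from property (b), $h\ge\kappa/3$ and $p\le N+1$. Together with Theorem 3.2 it gives (8). □

### 4.3 The integrality gap

A bound on the gap is a weaker assumption than a bound on the distortion. It does not give (9), so the slack functions need not vanish anywhere. We replace the sets $E_i$ by estimates of Fourier coefficients. For this we use Bonami's hypercontractive inequality $\sum_A3^{-|A|}\hat f(A)^2\le\|f\|_{4/3}^2$ for functions on $\{-1,1\}^V$, see [17, Chapter 9]. It implies that

$$\sum_{|A|=2}\hat f(A)^2\le9(\mathbb Ef)^{3/2}\quad\text{for } f:\{-1,1\}^V\to[0,1]. \tag{10}$$

**Theorem 4.5** *A model with $R$ neighbor variables, $N$ inequalities and finite integrality gap $\gamma$ satisfies*

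$$R=\Omega\Big(\frac{m\kappa}{\gamma^2\log\big(\gamma(2+N/m\kappa)\big)}\Big).$$

**Proof.** Scale each slack function so that its maximum is 1, and put $w_{i,e}=\|\hat s_i(e)\|_2$. Parseval's identity, and (10) applied for each $j$, give

$$\sum_ew_{i,e}^2\le\mu_i,\qquad\sum_ew_{i,e}^2\le9\mu_i^{3/2}. \tag{11}$$

Define

$$\varepsilon=\frac1{25\gamma},\qquad\nu=1+\frac p{mh},\qquad\delta=\Big(\frac{\varepsilon^2}{432\,\nu}\Big)^2 .$$

*Step 1: thresholds.* Define $t_i\ge2$ by $\exp(-t_i^2/4)=\delta\min\{\delta,\mu_i\}$. Since $\ln x\le\sqrt x$,

$$t_i^2\le8\ln(1/\delta)+4\sqrt{\delta/\mu_i}. \tag{12}$$

For pairs with $w_{i,e}>0$, put $t_{i,e}=\max\{t_i,\ \varepsilon\mu_i/(2w_{i,e})\}$. Using $\exp(-x)\le1/x$, we obtain

$$\exp(-t_{i,e}^2/2)\le\exp(-t_i^2/4)\,\frac4{t_{i,e}^2}\le\frac{16\,\delta\,w_{i,e}^2}{\varepsilon^2\mu_i}.$$

By (11), the sum over all these pairs is at most $16\delta p/\varepsilon^2\le mh/2$. Call $e$ *good* if $\sum_i\exp(-t_{i,e}^2/2)\le h$. At least $m/2$ edges are good. In the next two steps we fix a good edge $e=[u,v]$.

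*Step 2: a test function.* For each $i$ and $j$ let

$$D_{i,j}=\mathbb E_{\boldsymbol\sigma}(1+\sigma_u\sigma_v)s_i(j,\boldsymbol\sigma)\ge0,\qquad B_{i,j}=\mathbb E_{\boldsymbol\sigma}(\sigma_u-\sigma_v)s_i(j,\boldsymbol\sigma).$$

Since $|\sigma_u-\sigma_v|=1-\sigma_u\sigma_v$, we have $|B_{i,j}|\le D_{i,j}+2|\hat s_i(e)_j|$. So we can write $B_{i,j}=B'_{i,j}+b_{i,j}$, where $|B'_{i,j}|\le D_{i,j}$ and the vector $\mathbf b_i=(b_{i,j})_j$ has norm at most $2w_{i,e}$.

Apply Lemma 4.2 to the vectors $\mathbf b_i$ with $w_{i,e}>0$ and the thresholds $t_{i,e}$. With the resulting $\boldsymbol\tau$, define

$$\psi(j,\boldsymbol\sigma)=\varepsilon+|\tau_j|(1+\sigma_u\sigma_v)+\tau_j(\sigma_u-\sigma_v).$$

Then

$$\langle\psi,s_i\rangle=\varepsilon\mu_i+\sum_j\big(|\tau_j|D_{i,j}+\tau_jB_{i,j}\big)\ge\varepsilon\mu_i-|\boldsymbol\tau^T\mathbf b_i|.$$

If $w_{i,e}=0$ or $t_{i,e}=\varepsilon\mu_i/(2w_{i,e})$, the right side is nonnegative. Otherwise it is at least $\varepsilon\mu_i-2t_iw_{i,e}$. By the inequality of the arithmetic and geometric means, in all cases

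$$-\langle\psi,s_i\rangle\le\frac{t_i^2w_{i,e}^2}{\varepsilon\mu_i}. \tag{13}$$

*Step 3: an objective function.* Choose $\boldsymbol\eta$ with $\eta_j\tau_j=|\tau_j|$, and consider

$$\Phi=z_e+\mathbf x_u(K\setminus T_{\boldsymbol\eta})+\mathbf x_v(T_{\boldsymbol\eta}).$$

This objective has nonnegative coefficients and is at least 1 for every segmentation. Hence $\Phi\ge1/\gamma$ on $Q$. By property (a), we have $\Phi-1/\gamma=\sum_i\lambda_is_i$ on $\mathcal X$ with $\lambda_i\ge0$.

On $\mathcal X$ we have $\Phi=\frac12(3-\sigma_u\sigma_v-\eta_j\sigma_u+\eta_j\sigma_v)\le3$. In particular $\lambda_i\le3$ for all $i$. By orthonormality, $\langle\psi,\Phi\rangle=\frac32\varepsilon h$ and $\langle\psi,1\rangle\ge\|\boldsymbol\tau\|_1\ge h/10$. Thus

$$\langle\psi,\Phi-1/\gamma\rangle\le\tfrac32\varepsilon h-\frac h{10\gamma}=-\varepsilon h.$$

We combine this with (13), and then use (12), Lemma 4.1 with $M=3$, and $\lambda_i\le3$:

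$$\varepsilon^2h\le\sum_i\lambda_it_i^2\frac{w_{i,e}^2}{\mu_i}\le24\ln(1/\delta)\,\rho_e+12\sqrt\delta\sum_i\frac{w_{i,e}^2}{\mu_i^{3/2}} .$$

*Step 4: summation.* Add this over the good edges. By (5) and (11),

$$\tfrac12\varepsilon^2mh\le24\ln(1/\delta)\,\rho+108\,p\sqrt\delta .$$

The last term is at most $\varepsilon^2mh/4$. Hence $R\ge\rho\ge\varepsilon^2mh/(96\ln(1/\delta))$, which is the stated bound. □

**Corollary 4.6** *Let $R\ge m$ and $N\ge6m\kappa$. The least integrality gap of a model with at most $R$ neighbor variables and at most $N$ inequalities is given by (8) within a factor $O(\sqrt{\log\kappa})$. If $N\ge m\kappa^{1+\varepsilon}$ for a fixed $\varepsilon>0$, it is given by (8) with constants depending only on $\varepsilon$.*

**Proof.** Theorem 3.2 gives the upper bound. It also shows that we need only consider models with $\gamma=O(\sqrt\kappa)$. For these, Theorem 4.5 gives

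$$\gamma=\Omega\Big(\sqrt{\frac{m\kappa}{R\log(N/m)}}\Big).$$

Both statements follow from $\log(N/m)=\log(N/m\kappa)+\log\kappa$. □

### 4.4 The smallest models

The conditions $R\ge m$ and $N\ge6m\kappa$ in Theorem 4.4 exclude very little.

**Theorem 4.7** *Every model has $R\ge m$. Every model with finite distortion has $N\ge m(\kappa-1)$. There is a model with finite distortion, $R=m$ and $N=(m+n)\kappa$.*

**Proof.** By (6), the nonlinear parts of the $m$ functions $z_e$ are linearly independent. As in property (b), they lie in a space of dimension at most $R$. This proves the first statement.

For the second statement we use another family of segmentations. Let $h=\kappa-1$, and let $c_v=j$ if $\sigma_v=1$ and $c_v=\kappa$ otherwise. Define the slack functions and the sets $E_i$ for this family. Property (a) still holds, and the constant function has $E_i=\emptyset$.

Let $e=[u,v]$. For $T=\emptyset$ and for $T=\{l\}$ with $l\le h$, the left side of (9) vanishes when $\sigma_u=\sigma_v$. It is therefore a combination of the $s_i$ with $e\in E_i$. The difference of the two functions is $I(j=l)(\sigma_u-\sigma_v)/2$. So for each fixed $\boldsymbol\sigma$ with $\sigma_u\ne\sigma_v$, the vectors $s_i(\cdot,\boldsymbol\sigma)$ with $e\in E_i$ span $\mathbb R^h$. At least $h$ of them are nonzero.

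Let $\pi_i$ be the probability that $s_i(\cdot,\boldsymbol\sigma)\neq\mathbf 0$. Averaging over $\boldsymbol\sigma$ and adding over $e$, we get

$$\sum_im_i\pi_i\ge mh/2.$$

It remains to show that $m_i\pi_i\le1/2$. Assume that $m_i\ge1$, and let a maximal forest in $(V,E_i)$ have $r$ edges. Every $\boldsymbol\sigma$ counted by $\pi_i$ is a proper two-coloring of this graph. Hence the graph is bipartite and $\pi_i\le2^{-r}$. Identifying one node from each component gives a simple bipartite graph on $r+1$ nodes. Thus $m_i\le\lfloor(r+1)^2/4\rfloor\le2^{r-1}$, as required.

For the last statement, take (4)(ii), (4)(iii) and the inequalities $z_e\ge x_{u,k}-x_{v,k}$ for $k\in K$, with one fixed orientation of each edge. They imply (3) with $\alpha=2\kappa$. □

## 5 Two special cases

### 5.1 A single smoothing parameter

In the basic problem of [9] all edges have the same weight. A model then needs only one affine function $z$, whose value at $\mathbf q^{\mathbf c}$ is the number of edges $[u,v]$ with $c_u\ne c_v$. We call this a *uniform model*, and define its distortion by (2) with all $\beta_e$ equal. The trade-off keeps its form, but it is now governed by the number of nodes.

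**Theorem 5.1** *There is an absolute constant $C$ such that, for $R\ge1$ and $N\ge Cn\kappa$, the least distortion of a uniform model with at most $R$ neighbor variables and at most $N$ inequalities is*

$$\Theta\Big(\max\Big\{1,\sqrt{\frac{n\kappa}{R\log(N/n\kappa)}}\Big\}\Big).$$

**Proof.** We first prove the lower bound. Take a maximum cut of $G$, and let $U$ be a side with $|U|\ge n/2$. If $u\in U$ has degree $d_u$, then it has $d'_u\ge d_u/2$ neighbors outside $U$.

Let $j$ range over the pairs $(u,l)$ with $u\in U$ and $1\le l\le\lfloor\kappa/2\rfloor$. There are $h\ge n\kappa/6$ such pairs. To $j=(u,l)$ and $(\sigma_1,\sigma_2)\in\{-1,1\}^2$ we associate the segmentation that gives $u$ the class $k(l,\sigma_1)$ and all other nodes the class $k(l,\sigma_2)$. This is the setting of subsection 4.1 for a graph with the single edge $[1,2]$.

Given $\boldsymbol\eta\in\{-1,1\}^h$, put $T_u=\{k(l,\eta_{(u,l)}):1\le l\le\lfloor\kappa/2\rfloor\}$ and

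$$L=\sum_{u\in U}\frac{d_u}{2d'_u}\sum_{v\notin U:\,[u,v]\in E}\big(\mathbf x_u(T_u)-\mathbf x_v(T_u)\big).$$

Since $d_u/2d'_u\le1$, every segmentation satisfies $L\le z$. A uniform model with distortion $\alpha$ therefore has $\alpha z-L\ge0$ on $Q$. For the segmentation associated with $j=(u,l)$ and $(\sigma_1,\sigma_2)$, only the edges at $u$ contribute, and

$$\alpha z-L=\frac{d_u}4\big(2\alpha(1-\sigma_1\sigma_2)-\eta_j(\sigma_1-\sigma_2)\big).$$

Divide all slack functions by $d_u/4$, which is a positive function of $j$. For fixed $j$, each class variable depends on only one of $\sigma_1$ and $\sigma_2$. So $\rho\le R$ still holds. Proposition 4.3, with one edge and with $2\alpha$ in place of $\alpha$, gives

$$R=\Omega\Big(\frac{n\kappa}{\alpha^2\log(2+N/n\kappa)}\Big).$$

For the upper bound we use the sparsification theorem of [3]. It gives nonnegative weights $\omega_e$, of which $O(n)$ are nonzero, such that the weight of every cut lies between one half of its size and its size. Let $\boldsymbol\xi(\mathbf x)$ be the vector with the $D=O(n\kappa)$ components $\omega_e(x_{u,k}-x_{v,k})$, where $e=[u,v]$, $\omega_e>0$ and $k\in K$. Integration over the level sets of $v\mapsto x_{v,k}$, for each $k$, shows that

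$$\tfrac12\sum_{[u,v]\in E}\|\mathbf x_u-\mathbf x_v\|_1\le\|\boldsymbol\xi(\mathbf x)\|_1\le\sum_{[u,v]\in E}\|\mathbf x_u-\mathbf x_v\|_1. \tag{14}$$

Divide the $D$ components into $r=\min\{R,D\}$ blocks of size at most $2D/r$. Choose the sets $\mathcal S_B$ by Lemma 3.1 with $\theta=(N-n\kappa)/D$. For $C$ large enough, $\theta\ge4$ and $\log\theta=\Omega(\log(N/n\kappa))$. The model consists of (4)(ii), (4)(iii) and the inequalities $y_B\ge\boldsymbol\eta^T\boldsymbol\xi_B(\mathbf x)$ for $\boldsymbol\eta\in\mathcal S_B$, with $z=\frac12\sum_By_B$. It has at most $N$ inequalities.

To obtain $\mathbf q^{\mathbf c}$, set $y_B=\|\boldsymbol\xi_B(\mathbf x)\|_1$ and then raise one of these variables until $z$ has the required value. This is possible by the second inequality in (14). The bound on the distortion follows from Lemma 3.1, the first inequality in (14) and Theorem 2.1. □

In particular, on a grid graph with a single smoothing parameter, every model with $O(n)$ neighbor variables and $O(n\kappa)$ inequalities has distortion $\Omega(\sqrt\kappa)$.

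### 5.2 Exact formulations of the set difference relaxation

Let $P$ be the polytope in the variables $(\mathbf x,\mathbf z)$ that is obtained from the relaxation of (ILP2) by adding all set difference inequalities. Thus each $\mathbf x_v$ is a probability vector, and

$$\tfrac12\|\mathbf x_u-\mathbf x_v\|_1\le z_e\le1\qquad(e=[u,v]\in E).$$

This is also the image of the relaxation of (ILP1) under the map $(\mathbf x,\mathbf y)\mapsto(\mathbf x,\mathbf z)$.

**Corollary 5.2** *For $N\ge6m\kappa$, the least number of neighbor variables in a model with at most $N$ inequalities whose image is $P$ equals*

$$\Theta\Big(m+\frac{m\kappa}{\log(N/m\kappa)}\Big).$$

**Proof.** Such a model has distortion at most 2, so the lower bound follows from Theorems 4.4 and 4.7.

For the upper bound, let $\ell=\min\{\kappa,\lfloor\log(N/m\kappa-3)\rfloor\}$. Use (4) with $\lceil\kappa/\ell\rceil$ blocks of size at most $\ell$ and with all sign vectors on each block, and add the inequalities $z_e\le1$. The image is $P$. There are $m\lceil\kappa/\ell\rceil$ neighbor variables and at most $2^\ell m\kappa+n\kappa+m\le N$ inequalities. □

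As an example, let $G$ be complete and $\kappa=n$. Then $P$ has dimension $O(n^2)$, but every extended formulation of $P$ with polynomially many inequalities has $\Omega(n^3/\log n)$ variables. Here the constant depends on the degree of the polynomial.

Face counting does not detect this. The inequalities that are tight at a point of $P$ are determined by two bits per edge and, for each $k$, the weak ordering of $0$ and the numbers $x_{v,k}$. So $P$ has only $2^{O(n^2\log n)}$ faces. The bound $(N+1)^d$ on the number of nonempty faces of a $d$-dimensional extension then certifies no more than $O(n^2)$ variables.

## 6 Concluding remarks

In the range of Theorem 4.4, and until it reaches a constant, the best distortion decreases as the inverse square root of the number of neighbor variables. Extra inequalities help only through their logarithm. It follows that (ILP1) has the optimal order of variables among models with $O(m\kappa)$ inequalities and bounded integrality gap. In contrast, (ILP2) is a factor of order $\sqrt\kappa$ weaker than the best model of its size. These are worst-case statements, and the block models have not been tested on image data.

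Some questions remain open. We do not know whether the factor $\gamma$ inside the logarithm in Theorem 4.5 can be removed. That would make Corollary 4.6 tight for all $N\ge6m\kappa$. For uniform models we have determined only the distortion, and not the integrality gap. It would also be interesting to know whether second-order cone or semidefinite models obey the same trade-off.
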